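# Richardson–Lucy geometry beyond the orthant: polyhedral rigidity and a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the positive orthant, the dual Bregman representation of the Poisson distribution makes every linear Poisson likelihood relatively smooth. It yields the Richardson–Lucy iteration, whose error after $k$ steps in dimension $d$ is at most $(\log d)/k$. We determine how far this construction extends to other convex cones when the generator is chosen freely. A geometry of this kind with finite Bregman radius exists if and only if the cone is polyhedral. On $d\times d$ density matrices, the radius at distance $\varepsilon$ from the boundary is asymptotically at least $(6\sqrt3-10)(d-1)\log(1/\varepsilon)$. Consequently, every resulting iteration has worst-case error of order at least $d/k$. We construct generators showing that the constant $6\sqrt3-10\approx0.392$ in the radius bound is optimal for every $d\ge2$. For exponential-family generators, which give expectation-maximization algorithms, the optimal constant is $1$.

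**Keywords:** Bregman divergences, relative smoothness, Poisson inverse problems, expectation-maximization, quantum state tomography

## 1 Introduction

Poisson log-likelihoods do not have Lipschitz gradients, and relative smoothness is the usual substitute for this property (Bauschke et al., 2017; Lu et al., 2018). Fall, Barat and Dobigeon (2026) derive suitable reference geometries from dual Bregman representations of exponential families. Their $\alpha$-scaled representation gives Burg's entropy and the NoLips algorithm. Their $\beta$-scaled representation gives the Richardson–Lucy iteration, with a smoothness constant that depends on the operator only through its column sums. Modrzyk et al. (2026) reach the same iteration as a right Bregman gradient method, which they define for a general Legendre generator.

The two geometries have very different guarantees. With $d$ unknowns and normalized counts, the standard bound for NoLips is $O(d\log k/k)$. The errors of the Richardson–Lucy iteration from the uniform start decrease and sum to at most $\log d$ (Iusem, 1992; Zhao, 2021). The reason is that the Shannon entropy is bounded on the simplex, whereas Burg's entropy is a barrier.

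In many photon-counting problems the unknown lies in another cone. It is a positive semidefinite matrix in quantum state tomography, and a point of the Lorentz cone in polarimetry. Burg's entropy extends to matrices as $-\log\det$, with the same bound $O(d\log k/k)$. This paper asks whether some generator extends the advantage of the $\beta$-scaled geometry as well. The answer is negative, and the loss is governed by the constant

$$\nu_*=6\sqrt3-10,\qquad \nu_*^2+20\nu_*-8=0 .$$

Our contributions are the following.

- Theorem 1 shows that a $\beta$-scaled geometry of finite radius, valid for all operators, exists exactly on polyhedral cones.
- Theorem 2 shows that on density matrices the radius grows at least like $\nu_*(d-1)\log(1/\varepsilon)$. No such geometry guarantees an error $C/k$ with $C<\nu_*(d-1)$.
- Theorem 3 shows that this growth rate is sharp. Proposition 2 and Corollary 1 show that no expectation-maximization (EM) geometry reaches it.
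- Corollary 2 extends the radius bounds to projective dual representations with positive weight. Proposition 3 gives an obstruction to fast local convergence on Lorentz cones that holds in every coordinate system.

Several earlier results are related. Kunstner et al. (2021) proved that EM geometries are $1$-relatively smooth; Theorem 3 shows that relative smoothness allows strictly smaller radii. Pauwels (2023) characterized polytopes by a continuity property of Bregman divergences at the boundary, which we do not assume. The lower bounds of Nesterov and Nemirovskii (1994) on barrier parameters require self-concordance. They are already linear in $d$ on the simplex, so they do not separate vectors from matrices.

For tomography, Lin et al. (2021) obtain the rate $O((\log d)/k)$ for the averaged iterates of a matrix multiplicative method. Chu and Li (2026) leave open a quantum extension of their mirror-descent framework, whose reference function depends on the data. Our results exclude this rate for data-independent $\beta$-scaled geometries. We know of no earlier lower bound over this class.

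Section 2 fixes the setting. Section 3 treats general cones, Section 4 treats density matrices, and Section 5 considers other coordinate systems. Section 6 concludes, and the longer proofs are in Appendix A.

## 2 Background and preliminaries

### 2.1 Poisson inverse problems on a cone

Let the counts be $y_i\sim\mathcal P(\langle k_i,\xi\rangle)$, where $\xi$ lies in a closed convex cone on which every $k_i$ is nonnegative. Assume that the sensitivity $\sum_i k_i$ is positive on the cone minus the origin. The total intensity has the explicit estimate $\|y\|_1$. It remains to minimize

$$F(x)=-\sum_i p_i\log\ell_i(x),\qquad x\in P, \tag{1}$$

where $P$ is the section $\sum_i\langle k_i,x\rangle=1$ of the cone, $p=y/\|y\|_1$ and $\ell_i=\langle k_i,\cdot\rangle$.

We regard $P$ as a compact convex set in $\mathbb R^n$ with nonempty interior $\mathcal X$. Let $\mathcal A$ be the set of nonzero affine functions that are nonnegative on $P$. Any finite family in $\mathcal A$ occurs in (1), after rescaling and adding a detector with zero count. We therefore let $\mathcal F$ be the set of all functions (1) with $\ell_i\in\mathcal A$ and $p$ a probability vector.

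The orthant corresponds to the simplex, and the Lorentz cone to the Euclidean ball. The complex positive semidefinite cone corresponds to the set of density matrices

$$\mathcal S_d=\{x\in\mathbb C^{d\times d}:x\succeq0,\ \operatorname{tr}x=1\}.$$

### 2.2 Dual Bregman geometries and relative smoothness

A *geometry* $(h,\tau)$ consists of a $C^2$ diffeomorphism $\tau$ from $\mathcal X$ onto an open convex set, and a $C^2$ function $h$ on that set with $\nabla^2h\succ0$. Its Bregman gradient iteration is

$$\nabla h(t^+)=\nabla h(t)-\nabla(F\circ\tau^{-1})(t),\qquad t=\tau(x). \tag{2}$$

A *generator* is a Legendre function $f$ with $\operatorname{int}\operatorname{dom}f=\mathcal X$ that is $C^3$ on $\mathcal X$ with $\nabla^2f\succ0$. Its conjugate $\psi=f^*$ is finite on $\mathbb R^n$, and $\nabla\psi=(\nabla f)^{-1}$ (Rockafellar, 1970, Theorem 26.5). The $\beta$-scaled geometry of $f$, with $\beta=1$, is $(\psi,\nabla f)$. For this geometry, (2) reads

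$$x^{k+1}=x^k-\nabla^2f(x^k)^{-1}\nabla F(x^k). \tag{3}$$

The negative entropy on the simplex gives the Richardson–Lucy iteration.

**Definition 1 (Admissibility).** A geometry is *admissible* if $h-F\circ\tau^{-1}$ is convex for every $F\in\mathcal F$. A generator is admissible if $(\psi,\nabla f)$ is.

Other values of $\beta$, of the smoothness constant or of a constant step size are absorbed by rescaling $f$.

**Definition 2 (Bregman radius).** Fix a starting point $x^0\in\mathcal X$ and put $v_\varepsilon=(1-\varepsilon)v+\varepsilon x^0$. With $d_f$ the Bregman divergence of $f$, the *radius* and its *growth rate* are

$$R_f(\varepsilon)=\sup_{v\in P}d_f(v_\varepsilon,x^0)\quad(0\le\varepsilon<1),\qquad \gamma(f)=\liminf_{\varepsilon\to0}\frac{R_f(\varepsilon)}{\log(1/\varepsilon)} .$$

For the Richardson–Lucy geometry with uniform start, $R_f(0)=\log d$.

## 3 Admissible generators on general cones

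The question addressed in this paper can now be stated.

> ($\mathcal Q$) How small can the radius of an admissible generator on $P$ be?

### 3.1 A linear characterization

Put $Z=e^\psi$. For an affine function $b(x)=\langle u,x\rangle+c$, write $b(\partial)=\partial_u+c$.

**Lemma 1.** *The following are equivalent:*

*(a) $f$ is admissible;*

*(b) $\ell(\partial)Z$ is log-convex for every $\ell\in\mathcal A$;*

*(c) $\ell(\partial)\,b(\partial)^2Z\ge0$ for every $\ell\in\mathcal A$ and every affine $b$.*

*Proof.* Let $\varphi_\ell=\psi+\log(\ell\circ\nabla\psi)$, so that $\ell(\partial)Z=e^{\varphi_\ell}$. Since $\psi-F\circ\nabla\psi=\sum_ip_i\varphi_{\ell_i}$, (a) and (b) are equivalent. The equivalence with (c) follows from

$$(\partial_u+c)^2e^{\varphi}=e^{\varphi}\big[\partial_u^2\varphi+(\partial_u\varphi+c)^2\big].\qquad\square \tag{4}$$

**Remark 1 (EM generators).** Call $f$ an *EM generator* if $Z(t)=\int e^{\langle t,v\rangle}\pi(dv)$ for a finite positive measure $\pi$ whose support has convex hull $P$. Then (3) is the EM algorithm in which a latent $v$ is drawn from this exponential family and detector $i$ fires with probability $\ell_i(v)$. Condition (c) is immediate, in agreement with Kunstner et al. (2021). In general, (c) only asks the derivatives of $Z$ to satisfy the degree-three localizing constraints of the moment problem (Lasserre, 2001).

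### 3.2 From the radius to the iteration

The radius usually appears in upper bounds. It also bounds the error of (3) from below. Let $\mathcal F_+\subset\mathcal F$ consist of the likelihoods whose $\ell_i$ are all positive on $P$, and put

$$\mathcal E_k=\sup_{F\in\mathcal F_+}\big(F(x^k)-\min_PF\big).$$

**Proposition 1.** *Let $f$ be admissible. For $F\in\mathcal F_+$, the iterates (3) stay in $\mathcal X$. Moreover,*

$$\liminf_{k\to\infty}k\,\mathcal E_k\ \ge\ \sup_{0<\varepsilon<1}\frac{R_f(\varepsilon)}{\log(1/\varepsilon)},\qquad \sup_{F\in\mathcal F_+}\sum_{k\ge0}\big(F(x^k)-\min_PF\big)\ \ge\ R_f(0).$$

*Proof.* See Appendix A.1.

### 3.3 Polyhedral rigidity

**Theorem 1.** *There is an admissible generator with $R_f(0)<\infty$ if and only if $P$ is a polytope.*

*Proof.* See Appendix A.2.

By Proposition 1, the uniform summability of the Richardson–Lucy errors is therefore lost on every non-polyhedral cone. Also, since the negative von Neumann entropy is bounded, no multiple of it is admissible on $\mathcal S_d$ for $d\ge2$.

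## 4 Application to density matrices

Throughout this section, $d\ge2$ and $\Lambda=\log(1/\varepsilon)$.

### 4.1 Lower bound

**Theorem 2.** *Let $f$ be any admissible generator on $\mathcal S_d$, let $x^0\in\mathcal X$, and let $\Lambda\ge3$ and $0<\eta<1$. All unit vectors $w\in\mathbb C^d$, outside a set of uniform probability at most $\eta$, satisfy*

$$d_f\big((ww^*)_\varepsilon,x^0\big)\ \ge\ (d-1)(\nu_*\Lambda-\log\Lambda-4)-\log(1/\eta).$$

*In particular,*

$$R_f(\varepsilon)\ge(d-1)(\nu_*\Lambda-\log\Lambda-4),\qquad \liminf_{k\to\infty}k\,\mathcal E_k\ \ge\ \gamma(f)\ \ge\ \nu_*(d-1).$$

*Proof.* See Appendix A.3.

No symmetry or self-concordance of $f$ is assumed. Condition (c) is linear in $Z$, so $Z$ can be averaged over the unitary group. The average then satisfies a monotonicity formula in each of the $d-1$ small eigenvalues.

### 4.2 Sharpness

**Theorem 3.** *For every $\nu>\nu_*$, there is a unitarily invariant admissible generator on $\mathcal S_d$, real-analytic on $\mathcal X$, such that $f(x)\le C-\nu\log\det x$ for some constant $C$. It satisfies $R_f(\varepsilon)\le\nu(d-1)\Lambda+O(1)$. Hence*

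$$\inf_{f\text{ admissible}}\gamma(f)=(6\sqrt3-10)(d-1).$$

*Proof.* See Appendix A.4.

### 4.3 Comparison with EM generators

**Proposition 2.** *Every EM generator on $\mathcal S_d$ satisfies $R_f(\varepsilon)\ge(d-1)(\Lambda-1)$. The uniform measure on the matrices $ww^*$, with $x^0=I/d$, gives $R_f(\varepsilon)\le(d-1)\Lambda$.*

On Lorentz cones, the gap between the two classes grows with the dimension.

**Corollary 1.** *On the unit ball of $\mathbb R^n$, $n\ge3$, the infimum of $\gamma(f)$ over admissible generators is $\nu_*$. Every EM generator has $\gamma(f)\ge(n-1)/2$.*

*Proofs.* See Appendix A.5.

| Section $P$ | Admissible generators | EM generators |
|---|---|---|
| Polytope | $0$ | $0$ |
| Density matrices $\mathcal S_d$ | $(6\sqrt3-10)(d-1)$ | $d-1$ |
| Ball of $\mathbb R^n$, $n\ge3$ | $6\sqrt3-10$ | at least $(n-1)/2$ |

*Table 1: Infimum of the growth rate $\gamma(f)$.*

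## 5 Other coordinate systems

### 5.1 Projective dual representations

Let $M$ be an invertible $(n+1)\times(n+1)$ matrix whose last row, applied to $(x,1)$, gives an affine weight $g$ that is positive on $\mathcal X$. Fall et al. (2026, Section 3.1) associate with $f$ and $M$ a geometry $(h,\tau)$ such that

$$M^\top\begin{pmatrix}\tau\\-h\circ\tau\end{pmatrix}=\begin{pmatrix}\nabla f\\-\psi\circ\nabla f\end{pmatrix},\qquad d_f(v,x)=g(v)\,d_h(\tau(x),\tau(v)). \tag{5}$$

The radius of this geometry is accordingly $\sup_v d_f(v_\varepsilon,x^0)/g(v_\varepsilon)$. This extra freedom does not improve the bounds.

**Corollary 2.** *Suppose that $g_0=\min_Pg>0$ and that $(h,\tau)$ is admissible. Then $f/g_0$ is an admissible generator. The radius of $(h,\tau)$ at $\varepsilon=0$ is infinite unless $P$ is a polytope. On $\mathcal S_d$, its growth rate is at least $\nu_*(d-1)$.*

*Proof.* See Appendix A.6.

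### 5.2 Arbitrary coordinates

On the simplex, every interior point minimizes a likelihood that the Richardson–Lucy iteration solves in one step, namely the one given by the identity operator. On a ball, and in particular on $\mathcal S_2$, no admissible geometry has this property.

**Proposition 3.** *Let $(h,\tau)$ be any admissible geometry on the unit ball of $\mathbb R^n$, $n\ge2$, and let $1/\sqrt2\le\varrho<1$. There is a point $x^\star$ of norm $\varrho$ such that, for every $F\in\mathcal F$ minimized at $x^\star$, the Jacobian of (2) at $\tau(x^\star)$ has spectral radius at least $(2\varrho^2-1)^2$.*

*Proof.* See Appendix A.7.

## 6 Conclusion

The bounded radius behind the Richardson–Lucy guarantee is available only on polyhedral cones. On density matrices, the optimal growth rate of the radius is $(6\sqrt3-10)(d-1)$. There, $\beta$-scaled geometries can improve the order $d\log k/k$ of NoLips by at most the factor $\log k$.

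These bounds concern geometries and step sizes that are valid for all data. They do not cover line searches or general first-order methods. Sharpness is proved for the radius, and we do not claim that (3) attains the same constant. We also leave open whether coordinates outside the family (5) can give the rate $(\log d)/k$ on $\mathcal S_d$.

## Appendix A Proofs

Adding an affine function to $f$ changes neither admissibility, nor the iterates, nor the radius. It also preserves EM generators. In the lower bounds we therefore assume $f=d_f(\cdot,x^0)$.

Let $\sigma$ be the support function of $P$, and let $\ell_u=\sigma(u)-\langle u,\cdot\rangle$. Then $\psi(0)=0$, $\nabla\psi(0)=x^0$ and $\psi\le\sigma$. By conjugacy,

$$R_f(\varepsilon)=\sup_u\big\{\sigma(u)-\psi(u)-\varepsilon\,\ell_u(x^0)\big\}. \tag{6}$$

The restriction of $\psi$ to a linear subspace is the conjugate of a generator on the orthogonal projection of $P$. This generator inherits condition (c), and by (6) its radius is no larger. We call this the *projection property*.

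### A.1 Proof of Proposition 1

The convex function $\varphi_\ell$ is at most $\sigma$ plus a constant, so $\nabla\varphi_\ell\in P$. If $\ell>0$ on $P$, write $\ell=c+\ell'$ with $c>0$ and $\ell'\in\mathcal A$. Then $e^{\varphi_\ell}=cZ+e^{\varphi_{\ell'}}$. Thus $\nabla\varphi_\ell$ is a strict convex combination of $\nabla\psi\in\mathcal X$ and a point of $P$. It follows that $x^+=\sum_ip_i\nabla\varphi_{\ell_i}(\nabla f(x))$ lies in $\mathcal X$.

Fix $u$. For large $k$, the function $F_k=-\log(1-\ell_u/k)$ belongs to $\mathcal F_+$, has minimum $0$, and satisfies $F_k\ge\ell_u/k$. Its iteration is

$$x^{j+1}=x^j+\frac{\nabla^2f(x^j)^{-1}u}{k-\ell_u(x^j)} .$$

Up to $O(k^{-2})$ per step, this is the Euler scheme with step $1/k$ for the $C^1$ equation $\dot x=\nabla^2f(x)^{-1}u$. The solution from $x^0$ is $\nabla\psi(su)$, which stays in a compact subset of $\mathcal X$ for $s\in[0,1]$. Hence $\max_{j\le k}|x^j-\nabla\psi(ju/k)|\to0$.

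Consequently, $\Gamma:=\liminf_k k\,\mathcal E_k\ge\ell_u(\nabla\psi(u))$ for every $u$. Also, the supremum of the summed errors is at least

$$\int_0^1\ell_u(\nabla\psi(su))\,ds=\sigma(u)-\psi(u).$$

With (6), this proves the second inequality.

The integrand is nonincreasing, so it is at most $\ell_u(x^0)$. It also equals $\ell_{su}(\nabla\psi(su))/s\le\Gamma/s$. Splitting the integral at $s=\varepsilon$ gives $\sigma(u)-\psi(u)\le\varepsilon\ell_u(x^0)+\Gamma\log(1/\varepsilon)$. With (6), this proves the first inequality. $\square$

### A.2 Proof of Theorem 1

If $P$ is a polytope, the counting measure on its vertices gives an EM generator with $\psi-\sigma$ bounded. Its conjugate is bounded on $P$.

Conversely, suppose that $R=R_f(0)<\infty$, so that $\sigma-R\le\psi\le\sigma$. Fix $u\ne0$. Let $P_u=P\cap\{\ell_u=0\}$, with support function $\sigma_u$.

*i) Removing a face.* Define

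$$Y(t)=\int_0^\infty e^{-s\sigma(u)}\,(\ell_u(\partial)Z)(t+su)\,ds=Z(t)-\lim_{s\to\infty}e^{-s\sigma(u)}Z(t+su).$$

By Lemma 1(b) and Hölder's inequality, $Y$ is positive and log-convex. Since $\sigma(t+su)-s\sigma(u)\to\sigma_u(t)$, we have

$$e^{\sigma-R}-e^{\sigma_u}\le Y\le e^\sigma. \tag{7}$$

Moreover, $e^{-s\sigma(u)}Y(su)$ is the tail of the integral defining $Y(0)$, so it tends to $0$. Choose $s_u>0$ at which it is at most $e^{-R-1}$.

*ii) The other exposed points stay away from this face.* Let $v\notin P_u$ be a point of $P$ exposed by a vector $w$. Then $\sigma_u(w)<\sigma(w)=\langle w,v\rangle$.

For each $t$, the function $s\mapsto\log Y(t+sw)-s\sigma(w)$ is convex and bounded above on $[0,\infty)$. It is therefore nonincreasing. Letting $s\to\infty$ and using (7) gives $Y(t)\ge e^{\langle t,v\rangle-R}$. At $t=s_uu$, this yields

$$\ell_u(v)\ge1/s_u. \tag{8}$$

*iii) Conclusion.* Let $n=2$. Infinitely many exposed points would accumulate at a point of some face $P_u$. That face contains at most two of them, which contradicts (8). Exposed points are dense among extreme points (Rockafellar, 1970, Theorem 18.6), so $P$ is a polygon.

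For $n>2$, the projection property shows that all planar projections of $P$ are polygons. A compact convex set with this property is a polytope (Klee, 1959). The case $n=1$ is trivial. $\square$

### A.3 Proof of Theorem 2

Extend $\psi(T)=\sup_{x\in\mathcal S_d}\{\operatorname{tr}(Tx)-f(x)\}$ to all Hermitian $T$. Then $\partial_IZ=Z$, and condition (c) becomes

$$\partial_A\partial_B^2Z\ge0\qquad\text{for all }A\succeq0\text{ and all Hermitian }B. \tag{9}$$

The Haar average $\bar Z(T)=\int Z(UTU^*)\,dU$ is $C^3$, log-convex and unitarily invariant. It satisfies (9), $\partial_I\bar Z=\bar Z$ and $\bar Z(0)=1$.

Let $E_{ij}$ denote the matrix units. At $T=-\operatorname{diag}(0,r_2,\dots,r_d)$, put

$$z=\bar Z(T),\qquad x_i=\partial_{E_{ii}}\bar Z(T)/z .$$

The $x_i$ are nonnegative and sum to one.

**Lemma 2 (Monotonicity formula).** *Fix $j\ge2$ and let only $r=r_j>0$ vary. There is a $C^1$ function $W$ such that*

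$$2z(r)\le W(r)\le5z(r/2),\qquad -r\,\partial_r\log W\ge\nu_*-\tfrac32(1-x_1).$$

*Proof.* Write $\nu=\nu_*$ and

$$\mathsf D=-r\partial_r,\qquad z_k=(-r)^k\partial_r^kz,\qquad \tilde z=(x_1-x_j)z .$$

By (9), $z_k\ge0$ for $0\le k\le3$. Also,

$$z_{k+1}=(\mathsf D-\nu)z_k+(k+\nu)z_k. \tag{10}$$

Adding $\delta(E_{1j}+E_{j1})/2$ to $T$ shifts the eigenvalues $0$ and $-r$ by $\pm\delta^2/(4r)+O(\delta^4)$. The second derivative of $\bar Z$ in this direction is therefore $\tilde z/(2r)$.

At the current value of $r$, consider the fixed directions $X=\sqrt r\,(E_{1j}+E_{j1})/2$ and $Y=rE_{jj}$. The last identity and its derivative in $r$ give

$$\partial_X^2\bar Z=\tfrac12\tilde z,\qquad\partial_Y\partial_X^2\bar Z=\tfrac12(\mathsf D+1)\tilde z,$$

while $\partial_Y^k\bar Z=z_k$. Set

$$a=3-\sqrt3,\qquad b=\frac{1+\sqrt3}4,\qquad c=\sqrt3-\frac32,\qquad\kappa=\sqrt3-\frac12 .$$

Apply (9) to $A=Y\pm2aX+a^2I\succeq0$ and $B=cI+bY\mp X$, and average over the two signs. This gives

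$$(\partial_Y+a^2)(c+b\,\partial_Y)^2\bar Z+\big[(1-4ab)\partial_Y+a^2-4ac\big]\partial_X^2\bar Z\ \ge0. \tag{11}$$

We have $1-4ab=-2\kappa$, $a^2-4ac=2-4\nu$ and $\kappa(1+\nu)-1+2\nu=3/2$. Hence the second term of (11) equals $-\kappa(\mathsf D-\nu)\tilde z-\frac32\tilde z$.

The first term of (11) equals

$$\frac{2+\sqrt3}8z_3+\frac{6-\sqrt3}4z_2+\frac{75-42\sqrt3}4z_1+\frac{234-135\sqrt3}2z .$$

Applying (10) for $k=2,1,0$ in turn rewrites it as $(\mathsf D-\nu)(q_2z_2+q_1z_1+q_0z)+\frac32z$, where

$$q_2=\frac{2+\sqrt3}8,\qquad q_1=\frac{7+\sqrt3}4,\qquad q_0=\frac{30-9\sqrt3}4 .$$

With $W=q_2z_2+q_1z_1+q_0z-\kappa\tilde z$, inequality (11) becomes

$$(\mathsf D-\nu)W\ge-\tfrac32(z-\tilde z).$$

Since $|\tilde z|\le z$ and $q_0-\kappa>2$, we have $W\ge2z$. Thus $z-\tilde z\le2(1-x_1)z\le(1-x_1)W$, which proves the differential inequality.

Finally, $q_0+\kappa$, $2q_1$ and $8q_2$ are all less than $5$. Hence $W\le5(z+z_1/2+z_2/8)\le5z(r/2)$, where the last step is Taylor's formula with $z_3\ge0$. $\square$

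We now prove the theorem. The function $L=-\log z$ of $(r_2,\dots,r_d)$ is concave, vanishes at $0$, and has partial derivatives $x_j\ge0$. Put $s=(d-1)/\varepsilon$ and $r_0=(d-1)\Lambda^2$. Since $\Lambda\ge3$,

$$0\le\log\frac s{2r_0}=\Lambda-2\log\Lambda-\log2\le\Lambda .$$

We claim that

$$L(s,\dots,s)\ge(d-1)(\nu_*\Lambda-\log\Lambda-3). \tag{12}$$

We may assume $L(s,\dots,s)\le(d-1)\Lambda$, since otherwise (12) holds. On $[r_0,s]^{d-1}$, concavity then gives

$$r_0(1-x_1)\le\sum_{j\ge2}r_jx_j\le L\le(d-1)\Lambda ,$$

so $1-x_1\le1/\Lambda$. Integrate Lemma 2 from $2r_0$ to $s$. Within this cube, raising one coordinate from $r_0$ to $s$ increases $L$ by at least

$$\Big(\nu_*-\frac3{2\Lambda}\Big)\log\frac s{2r_0}-\log\frac52\ \ge\ \nu_*\Lambda-\log\Lambda-3 .$$

Raising the $d-1$ coordinates in turn proves (12).

For a uniform unit vector $w$, the variable $Z(-s(I-ww^*))$ has mean $e^{-L(s,\dots,s)}$. Fenchel's inequality gives

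$$f\big((ww^*)_\varepsilon\big)\ge-s\varepsilon-\log Z\big(-s(I-ww^*)\big). \tag{13}$$

Since $s\varepsilon=d-1$, Markov's inequality proves the first assertion. Letting $\eta\to1$ and applying Proposition 1 gives the others. $\square$

### A.4 Proof of Theorem 3

All matrix norms are Frobenius norms unless stated otherwise. The constant $\nu_*$ enters through the following inequality.

**Lemma 3.** *Let $J_0=\begin{pmatrix}0&C\\C^*&G\end{pmatrix}$ be Hermitian and let $v=(v_1,v_2)$ be a unit vector. Then*

$$\nu_*\|J_0\|^2+2|J_0v|^2-2|C^*v_1|^2-(v^*J_0v)^2\ge0 .$$

*Proof.* Write $v_1=\sqrt{1-p}\,e$ and $v_2=\sqrt p\,e'$ with unit vectors $e,e'$, and put $\omega=\sqrt{p(1-p)}$. Decompose $C^*e=\alpha e'+\alpha_\perp$ and $Ge'=\beta e'+\beta_\perp$ orthogonally. Here $\beta$ is real, and we put $a=\operatorname{Re}\alpha$. Then

$$\|J_0\|^2\ge2a^2+2|\alpha_\perp|^2+\beta^2+2|\beta_\perp|^2,\qquad v^*J_0v=2\omega a+p\beta,$$

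$$|J_0v|^2-|C^*v_1|^2\ge pa^2+2\omega\big(a\beta-|\alpha_\perp||\beta_\perp|\big)+p\big(\beta^2+|\beta_\perp|^2\big).$$

The expression in the lemma is thus at least $2Q_1+Q_2$, where

$$Q_1=\nu_*|\alpha_\perp|^2-2\omega|\alpha_\perp||\beta_\perp|+(\nu_*+p)|\beta_\perp|^2,$$

$$Q_2=2(\nu_*-p+2p^2)a^2+4\omega(1-p)a\beta+(\nu_*+2p-p^2)\beta^2 .$$

The last coefficient of each form is positive. The determinant of $Q_1$ is $(p-\nu_*)^2+(3\nu_*-1)p\ge0$. The determinant of $Q_2$ is

$$2\Big(p-\frac{\nu_*}2\Big)^2(4-p)+\frac p2\big(\nu_*^2+20\nu_*-8\big)\ge0 .\qquad\square$$

*i) Construction.* Choose an integer $N\ge3$ so large that $\mu=N+\nu$ satisfies

$$(\mu-3)(\nu-\nu_*-\nu/\mu)>9. \tag{14}$$

For Hermitian $T$, let $\zeta>\lambda_{\max}(T)$ be the unique solution of $\mu\operatorname{tr}\big[(\zeta I-T)^{-1}\big]=1$. Put $\Sigma(T)=(\zeta I-T)^{-1}$ and

$$Z(T)=e^\zeta(\det\Sigma)^\nu\sum_{m=1}^dM_m\,e_m(\Sigma)^N .$$

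Here $e_m$ is the $m$-th elementary symmetric function of the eigenvalues, $M_1=1$, and $M_2,\dots,M_d>0$ are chosen below. The factor $(\det\Sigma)^\nu$ is modelled on the Laplace transform of a Wishart distribution.

The function $Z$ is real-analytic and unitarily invariant, and $\partial_IZ=Z$. We show that the $M_m$ can be chosen so that (9) is strict for $A,B\ne0$.

*ii) Compactification.* Let $\mathcal K=\{\Sigma\succeq0:\mu\operatorname{tr}\Sigma=1\}$. For $\Sigma\in\mathcal K$ and small Hermitian $H$, define $\xi$ near $0$, $Q$ and $\Phi_m$ by

$$Q=(I+\xi\Sigma-H)^{-1},\qquad\mu\operatorname{tr}(\Sigma Q)=1,\qquad\Phi_m(\Sigma,H)=e^\xi(\det Q)^\nu e_m(\Sigma Q)^N .$$

Since $\operatorname{tr}\Sigma^2>0$, the implicit function theorem shows that these are analytic near $\mathcal K\times\{0\}$. For $\Sigma=\Sigma(T)$,

$$Z\big(T+\Sigma^{-1/2}H\Sigma^{-1/2}\big)=e^{\zeta(T)}(\det\Sigma)^\nu\sum_mM_m\Phi_m(\Sigma,H).$$

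Let $\Delta_m(\Sigma,u,B)=\partial_{uu^*}\partial_B^2\Phi_m(\Sigma,0)$, with derivatives taken in $H$. Congruence preserves positive semidefiniteness. It therefore suffices to make $\sum_mM_m\Delta_m$ positive on the compact set $\Omega$ of triples with $\Sigma\in\mathcal K$ and $|u|=\|B\|=1$.

Each $\Delta_m$ is continuous on $\Omega$ and vanishes when $\operatorname{rank}\Sigma<m$.

*iii) Positivity of $\Delta_m$ at rank $m$.* By unitary invariance, take $\Sigma=\operatorname{diag}(S,0)$ with $S\succ0$ of size $m$. When $m=d$, the second blocks below are absent and $J_0=0$.

Jacobi's identity gives $e_m(\Sigma Q)=\det S\,\det Q\,\det(I-H_{22})$. Hence

$$\log\Phi_m=\xi+\mu\log\det Q+N\log\det(I-H_{22})+\text{const}.$$

The equation defining $\xi$ makes this expression stationary in $\xi$. Its gradient in $H$ is thus

$$\Gamma(H)=\mu Q-N\operatorname{diag}\big(0,(I-H_{22})^{-1}\big),\qquad\Gamma_0:=\Gamma(0)=\operatorname{diag}(\mu I,\nu I).$$

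So $\partial_{uu^*}\Phi_m=e^\varphi$ with $\varphi=\log\Phi_m+\log(u^*\Gamma u)$.

We have $\Phi_m(\Sigma,H+c\Sigma)=e^c\Phi_m(\Sigma,H)$. By (4), it is therefore enough to prove $\varphi''>0$ along each direction $B\ne0$ with $\operatorname{tr}(\Sigma B)=0$. Primes denote derivatives at $H=0$ in this direction. With $\theta=\sqrt{\nu/\mu}$, write

$$B=\begin{pmatrix}E&\theta C\\\theta C^*&G\end{pmatrix},\qquad J=\begin{pmatrix}E&C\\C^*&G\end{pmatrix},\qquad J_0=\begin{pmatrix}0&C\\C^*&G\end{pmatrix}.$$

Differentiating the equation for $\xi$ gives

$$\xi'=0,\qquad Q'=B,\qquad Q''=2B^2-\xi''\Sigma,\qquad\xi''=\frac{2\operatorname{tr}(\Sigma B^2)}{\operatorname{tr}\Sigma^2}.$$

In particular, $0\le\xi''\|S\|_{\rm op}\le2\|E\|^2+2\theta^2\|C\|^2$. Block multiplication yields

$$(\log\Phi_m)''=\operatorname{tr}(\Gamma'B)=\mu\|E\|^2+\nu\|J_0\|^2,\qquad\Gamma_0^{-1/2}\Gamma'\Gamma_0^{-1/2}=J,$$

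$$\Gamma_0^{-1/2}\Gamma''\Gamma_0^{-1/2}=2J^2-\operatorname{diag}\big(2(1-\theta^2)CC^*+\xi''S,\ 0\big).$$

Let $v=\Gamma_0^{1/2}u/|\Gamma_0^{1/2}u|$. Since $2\|C\|^2\le\|J_0\|^2$,

$$\varphi''\ge(\mu-2)\|E\|^2+(\nu-\theta^2)\|J_0\|^2+2|Jv|^2-2|C^*v_1|^2-(v^*Jv)^2 .$$

Furthermore,

$$2|Jv|^2-(v^*Jv)^2\ge2|J_0v|^2-(v^*J_0v)^2-6\|E\|\|J_0\|-\|E\|^2 .$$

Lemma 3 now gives

$$\varphi''\ge(\mu-3)\|E\|^2-6\|E\|\|J_0\|+(\nu-\nu_*-\nu/\mu)\|J_0\|^2 ,$$

which is positive by (14).

*iv) Choice of the coefficients.* Let $\Omega_m\subset\Omega$ be the compact subset where $\operatorname{rank}\Sigma\le m$. By iii), $\Delta_1>0$ on $\Omega_1$.

Suppose that $\sum_{i<m}M_i\Delta_i>0$ on $\Omega_{m-1}$. The subset of $\Omega_m$ where this sum is nonpositive is compact and contains only triples of rank $m$. On it, $\Delta_m$ is bounded below by a positive constant. Also $\Delta_m\ge0$ on all of $\Omega_m$. A large $M_m$ thus makes $\sum_{i\le m}M_i\Delta_i$ positive on $\Omega_m$. The induction ends at $\Omega_d=\Omega$.

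*v) The generator.* Let $\psi=\log Z$. Strict inequality in (9) with $B=I$ shows that $\nabla\psi$ is a positive definite density matrix. With $A=I$, together with (4), it shows that $\nabla^2\psi\succ0$ on traceless matrices. Hence $f=\psi^*$ is a Legendre function on the trace-one hyperplane, with domain contained in $\mathcal S_d$.

Since $e_1(\Sigma)=1/\mu$, we have $\psi\ge\zeta+\nu\log\det\Sigma-N\log\mu$. Using $T=\zeta I-\Sigma^{-1}$, every $x\in\mathcal X$ satisfies

$$f(x)\le N\log\mu+\sup_{V\succ0}\{\nu\log\det V-\operatorname{tr}(Vx)\}=\text{const}-\nu\log\det x .$$

So $\operatorname{int}\operatorname{dom}f=\mathcal X$. By the inverse function theorem and Lemma 1, $f$ is an analytic admissible generator.

Finally, for $v\in\mathcal S_d$, all eigenvalues of $v_\varepsilon$ are at least $\varepsilon\lambda_{\min}(x^0)$, and the largest is at least $1/d$. Hence $R_f(\varepsilon)\le\nu(d-1)\Lambda+O(1)$. Theorem 2 gives the matching lower bound on the infimum. $\square$

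### A.5 Proofs of Proposition 2 and Corollary 1

*Proposition 2.* After normalization, $\pi$ is a probability measure. For a uniform unit vector $w$, the variable $1-|w_1|^2$ has density $(d-1)r^{d-2}$ on $[0,1]$.

The function $v\mapsto\mathbb E_w\,e^{-s(1-w^*vw)}$ is convex and unitarily invariant, so its maximum on $\mathcal S_d$ is attained at $E_{11}$. For $s=(d-1)/\varepsilon$, it follows that

$$\mathbb E_wZ\big(-s(I-ww^*)\big)\le(d-1)!\,s^{-(d-1)}\le\varepsilon^{d-1}.$$

Then (13) gives the lower bound.

For the uniform measure, the cap $\{uu^*:|w^*u|^2\ge1-\varepsilon\}$ has mass $\varepsilon^{d-1}$ and barycenter $(1-\varepsilon)ww^*+\varepsilon I/d$. Jensen's inequality on this cap gives $\psi(T)\ge\operatorname{tr}(T(ww^*)_\varepsilon)-(d-1)\Lambda$. Thus $f((ww^*)_\varepsilon)\le(d-1)\Lambda$, and convexity extends this bound to every $v_\varepsilon$. $\square$

*Corollary 1.* The Bloch representation identifies $\mathcal S_2$ affinely with the ball of $\mathbb R^3$. The projection property and Theorem 2 give $\gamma(f)\ge\nu_*$.

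For $d=2$, the function $Z$ of Appendix A.4 is radial on the traceless matrices. It is therefore an analytic function of $|t|^2$. Use the same function of $|t|^2$ on $\mathbb R^n$. Condition (c) at $t$ involves only a three-dimensional subspace containing $t$, $\nabla\ell$ and $\nabla b$, so it remains valid. Positive definiteness of $\nabla^2\psi$ is inherited in the same way. The conjugate has the same radial profile, so $f(x)\le C-\nu\log(1-|x|^2)$ and $\gamma(f)\le\nu$.

For $u$ uniform on the sphere and $|v|\le1$, we have $\mathbb E_u\,e^{-s(1-\langle u,v\rangle)}\le C_ns^{-(n-1)/2}$. Indeed, convexity reduces this to $|v|=1$, where it is Laplace's estimate. For an EM generator, some unit vector $u$ therefore satisfies $s-\psi(su)\ge\frac{n-1}2\log s-\log C_n$. Now take $s=1/\varepsilon$ and use the vector $su$ in (6). $\square$

### A.6 Proof of Corollary 2

Fix $\ell\in\mathcal A$ and a point of $\mathcal X$. Since $h+\log\ell\circ\tau^{-1}$ is convex, there is $\xi$ such that $\log\ell+h\circ\tau-\langle\xi,\tau\rangle$ is minimal at that point. Let $(b,a)=M^{-1}(\xi,1)$. By (5), in the coordinate $\theta=\nabla f(x)$ this function equals

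$$\log\ell(\nabla\psi(\theta))+a\psi(\theta)-\langle b,\theta\rangle .$$

As $\ell$ is bounded above on $P$, the function $a\psi-\langle b,\cdot\rangle$ is bounded below. Letting $\theta\to\infty$ along rays gives $a\sigma\ge\langle b,\cdot\rangle$. Since $(b,a)\ne0$, this forces $a>0$ and $b/a\in P$. The last row of $M$ gives $a\,g(b/a)=1$, so $a\le1/g_0$.

Thus $\psi/g_0+\log\ell\circ\nabla\psi$ is touched from below, at the chosen point, by $(1/g_0-a)\psi$ plus an affine function. It has a supporting affine function at every point and is therefore convex. Since $(f/g_0)^*(t)=\psi(g_0t)/g_0$, the generator $f/g_0$ is admissible.

The second assertion follows from Theorem 1, because $g$ is bounded. On $\mathcal S_d$, the minimum of $g$ is attained at a rank-one matrix. For each $\delta>0$, the set $\{w:g(ww^*)<(1+\delta)g_0\}$ therefore has positive probability. Apply Theorem 2 to $f/g_0$ with $\eta$ smaller than this probability. The growth rate is at least $\nu_*(d-1)/(1+\delta)$, and $\delta$ is arbitrary. $\square$

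### A.7 Proof of Proposition 3

Let $t^\star$ be a point of maximal Euclidean norm in the compact set $\tau(\{|x|\le\varrho\})$. Then $x^\star=\tau^{-1}(t^\star)$ has norm $\varrho$.

Take a nonzero $u\perp t^\star$ and let $x(\delta)=\tau^{-1}(t^\star+\delta u)$. Then $|x(\delta)|\ge\varrho$ for small $\delta$, with equality at $0$. Scale $u$ so that $v=x'(0)$ is a unit vector. We obtain $v\perp x^\star$ and $\langle x^\star,x''(0)\rangle\ge-1$.

Let $c=(2\varrho^2-1)/\varrho\in[0,1]$, and consider

$$\ell_\pm(x)=1-\frac c\varrho\langle x^\star,x\rangle\pm\sqrt{1-c^2}\,\langle v,x\rangle\ \in\mathcal A .$$

Averaging the convexity inequalities for $h+\log\ell_\pm\circ\tau^{-1}$ gives

$$\partial_u^2h(t^\star)\ge\frac{1-c^2}{(1-c\varrho)^2}-\frac{c/\varrho}{1-c\varrho}=\frac1{4\varrho^2(1-\varrho^2)} .$$

Up to a constant, any $F\in\mathcal F$ equals $-\sum_ip_i\log(1+\langle u_i,x\rangle)$ with $|u_i|\le1$. We have $\langle u_i,v\rangle^2\le1-\langle u_i,x^\star\rangle^2$. If $\nabla F(x^\star)=0$, it follows that

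$$\partial_u^2(F\circ\tau^{-1})(t^\star)=\partial_v^2F(x^\star)\le\sum_ip_i\frac{1-\langle u_i,x^\star\rangle}{1+\langle u_i,x^\star\rangle}=1+2\langle\nabla F(x^\star),x^\star\rangle=1 .$$

The Jacobian of (2) at $t^\star$ is $I-(\nabla^2h)^{-1}\nabla^2(F\circ\tau^{-1})$. It is self-adjoint for the inner product $\nabla^2h(t^\star)$. Its Rayleigh quotient at $u$ is at least $1-4\varrho^2(1-\varrho^2)=(2\varrho^2-1)^2$. $\square$
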